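# Near-Best Linearizations of Quadratic Minimum Spanning Tree and Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

An instance of a quadratic combinatorial optimization problem is linearizable when its objective agrees with an affine function on the feasible set. We ask whether an instance that is only close to linearizable can be nearly solved. Define the error of a linear function as the maximum minus the minimum, over all feasible solutions, of its difference from the objective, and let $\Delta$ be the least possible error. For the quadratic minimum spanning tree problem (QMSTP) on any connected graph with $m$ edges, we compute a linear function with error at most $831\Delta$, and hence a tree whose cost is within $831\Delta$ of optimal. The algorithm is deterministic, runs in polynomial time, and evaluates the objective at only $O(m)$ trees. The constant improves to $61$ on 3-connected graphs, and a related method gives $36$ for the quadratic assignment problem. For objectives of degree $d$, all three constants are $O(d^2)$. In contrast, for the QMSTP on biconnected series-parallel graphs, it is NP-hard to approximate $\Delta$ itself within any constant factor, or to find a linear function with error at most $(2-\varepsilon)\Delta$.

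**Key Words:** linearizable, quadratic minimum spanning tree, quadratic assignment, uniform approximation

## 1 Introduction

A quadratic combinatorial optimization problem (QCOP) is specified by a nonempty feasible set $X\subseteq\{0,1\}^m$ and takes the form

$$\text{QCOP: minimize}\left\{f(x)=\sum_i c_ix_i+\sum_{i<j}q_{ij}x_ix_j \;:\; x\in X\right\}.$$

In the quadratic minimum spanning tree problem (QMSTP) [3], $X$ consists of the spanning trees of a graph. In the quadratic assignment problem (QAP), it consists of all permutation matrices of a given order. Both problems are NP-hard, and both are easy for linear objectives.

An instance is *linearizable* if $f$ coincides on $X$ with an affine function. Such instances have been studied for the QAP [1, 16, 24], the QMSTP [9], and the quadratic shortest path problem [6]. Waddell [23] treats general QCOPs through the lifted set

$$P=\{(x,y): x\in X,\ y_{ij}=x_ix_j \text{ for all } i<j\}.$$

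He shows that an instance is linearizable exactly when $P$ lies in a hyperplane $\bar c\cdot x+q\cdot y=\bar\kappa$.

This description suggests replacing the hyperplane by a thin slab. For a function $g$ on a finite set $Y$, write $\operatorname{osc}_Y(g)=\max_Y g-\min_Y g$, and identify a vector $h$ with the function $h\cdot x$. Define the *linearization error* of $f$ by

$$\Delta(f)=\min_{h\in\mathbb R^m}\operatorname{osc}_X(f-h). \tag{1}$$

Thus $\Delta(f)$ is the least range of a functional $\bar c\cdot x+q\cdot y$ on $P$. It is twice the uniform distance from $f$ to the affine functions, and it vanishes exactly for linearizable instances. If $\operatorname{osc}_X(f-\hat c)\le\eta$, then any minimizer of $\hat c$ minimizes $f$ to within $\eta$. An instance with small $\Delta(f)$ is therefore nearly solvable by someone who knows the right linear costs. The issue is whether those costs can be found.

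**Question 1.1.** *Can one compute, in polynomial time, a vector $\hat c$ with $\operatorname{osc}_X(f-\hat c)\le C\Delta(f)$, where $C$ does not depend on the size of the instance?*

Although (1) is a linear program, its separation problem is the QCOP itself. The tangent plane at the center of the feasible set also fails. On $K_{3,k}$, with $u$ and $v$ on the side of size three, let $f=\sum_a x_{ua}x_{va}$. A tree contains no 4-cycle, so $f\in\{0,1\}$ on $X$ and $\Delta(f)\le1$. The gradient of $f$ at the average of all spanning trees has entry $(k+2)/(3k)$ on each edge at $u$ or $v$, and zero elsewhere. Its error is at least $(k-1)/3-1$.

We have not found Question 1.1 in the literature. The closest work is the following.

- Hu and Sotirov [14] use linearizable matrices to obtain lower bounds for instances that are not linearizable.
- Hammer and Holzman [12] study least-squares approximation on the full cube $\{0,1\}^m$.
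- For arbitrary functions on the full cube, Chierichetti et al. [8] and Feige et al. [10] obtain $C=O(\sqrt m)$ from objective evaluations. Up to logarithmic factors, polynomially many evaluations cannot do better [8].
- When linear optimization over $X$ is easy, interpolating $f$ on a barycentric spanner of Awerbuch and Kleinberg [4] gives $C=O(m)$. This is the only guarantee for spanning trees or assignments that we could extract from earlier work.

We answer Question 1.1 affirmatively for the QMSTP on every connected graph (Theorem 3.6) and for the QAP (Theorem 2.3). The main step is a structural fact about spanning trees. In any connected graph, the oscillation of every linear cost is bounded by the sum of its oscillations on a fixed list of 83 product sets of spanning trees (Theorem 3.5). We also show that a constant loss is unavoidable for the QMSTP unless P = NP, and that $\Delta(f)$ itself is hard to approximate (Theorem 3.7). So one can find an almost best linearization without being able to estimate how good it is.

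Section 2 develops a framework for general QCOPs and treats the QAP. Section 3 applies the framework to the QMSTP and proves the hardness results. Section 4 lists open problems, and the Appendix supplies one deferred case analysis.

## 2 A Framework for Near-Best Linearization

In this section the objective may be any polynomial of degree at most $d$. Set $\gamma_d=5$ for $d\le2$ and $\gamma_d=2d^2$ for $d\ge3$. Algorithmic statements assume rational data.

**Definition 2.1.** *A list of vectors $v_1,\dots,v_k$ is* free *at $z\in X$ if $z+\sum_{i\in I}v_i\in X$ for every $I\subseteq\{1,\dots,k\}$. For a function $g$ on $X$, write $D_zg(v)=g(z+v)-g(z)$.*

The first lemma says that finite differences of a bounded polynomial cannot accumulate along a free list. Its proof is the standard combination of symmetrization and Markov's inequality, as used in [11, 19].

**Lemma 2.1.** *Let $g$ be a polynomial of degree at most $d$. If $(v_i)$ and $(v'_j)$ are two lists that are free at $z$, then*

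$$\sum_iD_zg(v_i)-\sum_jD_zg(v'_j)\le\gamma_d\operatorname{osc}_X(g).$$

*Proof.* For binary $\xi$, the function $g(z+\sum_i\xi_iv_i)$ agrees with a multilinear polynomial in $\xi$ of degree at most $d$. The coefficient of $\xi_i$ in this polynomial is $D_zg(v_i)$. Setting every $\xi_i$ equal to $t$ gives a polynomial $\psi(t)$ of degree at most $d$, with

$$\psi(0)=g(z),\qquad \psi'(0)=\sum_iD_zg(v_i).$$

For $t\in[0,1]$, the value $\psi(t)$ is the expectation of $g$ when each $v_i$ is added independently with probability $t$. Hence $\min_Xg\le\psi(t)\le\max_Xg$.

If $d\le2$, then $\psi'(0)=4\psi(1/2)-\psi(1)-3g(z)$. Subtracting the same identity for the second list gives the bound $5\operatorname{osc}_X(g)$. For any $d$, Markov's inequality states that a polynomial of degree at most $d$ bounded in absolute value by $M$ on $[0,1]$ has derivative bounded by $2d^2M$ there. After centering $\psi$, this gives $|\psi'(0)|\le d^2\operatorname{osc}_X(g)$ for each list. □

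**Definition 2.2.** *A* box *is a set $F=z+V_1+\dots+V_k\subseteq X$, given by a base point $z$ and finite sets $V_j$ that contain $0$. A list of boxes $F_1,\dots,F_K$, with repetitions allowed,* controls *$X$ if*

$$\operatorname{osc}_X(h)\le\sum_{i=1}^K\operatorname{osc}_{F_i}(h)\qquad\text{for every }h\in\mathbb R^m. \tag{2}$$

**Theorem 2.2.** *Suppose that the boxes $F_i=z_i+\sum_jV_{ij}$, $i=1,\dots,K$, control $X$. Let $f$ be a polynomial of degree at most $d$, and let $\hat c$ be part of an optimal solution $(\hat c,l,u)$ of the linear program*

$$\text{minimize}\left\{\sum_{i,j}(u_{ij}-l_{ij}) \;:\; l_{ij}\le D_{z_i}f(v)-h\cdot v\le u_{ij}\ \ \forall\, i,j,\ \forall\, v\in V_{ij}\right\} \tag{3}$$

*in the variables $(h,l,u)$. Then $\operatorname{osc}_X(f-\hat c)\le(1+2K\gamma_d)\Delta(f)$.*

*Proof.* For a function $\varphi$ on $\bigcup_jV_{ij}$, define the seminorm $\|\varphi\|_i=\sum_j\operatorname{osc}_{V_{ij}}(\varphi)$. If $h$ is linear, then $\|h\|_i=\operatorname{osc}_{F_i}(h)$. Program (3) minimizes $\sum_i\|D_{z_i}f-h\|_i$. It has an optimal solution because it is feasible and bounded below by zero.

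Let $c^*$ attain (1), and put $g=f-c^*$. Then $D_{z_i}f-c^*=D_{z_i}g$. For fixed $i$, any choice of one vector from each $V_{ij}$ is free at $z_i$. Apply Lemma 2.1 to the maximizers and the minimizers of $D_{z_i}g$ in these sets. This gives

$$\|D_{z_i}f-c^*\|_i\le\gamma_d\Delta(f).$$

The optimal value of (3) is therefore at most $K\gamma_d\Delta(f)$. By (2) and the triangle inequality,

$$\operatorname{osc}_X(\hat c-c^*)\le\sum_i\|\hat c-c^*\|_i\le2K\gamma_d\Delta(f).$$

Adding $\operatorname{osc}_X(f-c^*)=\Delta(f)$ completes the proof. □

We make two remarks. First, (2) involves only linear functions, so the boxes can be chosen before the objective is known. Program (3) uses neither $d$ nor $\Delta(f)$, and it needs only the values of $f$ at the points $z_i+v$. Second, the guarantee is uniform over $X$. For every nonempty $Y\subseteq X$, a minimizer of $\hat c$ over $Y$ is within $(1+2K\gamma_d)\Delta(f)$ of the minimum of $f$ over $Y$. The same vector $\hat c$ thus serves under any side constraints.

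For the QAP, symmetry lets us replace the linear program by an average. Let $I$ be the $n\times n$ identity matrix, let $U_{ij}$ be the matrix units, and define

$$v_{ijk}=(U_{ij}-U_{ii})+(U_{jk}-U_{jj})+(U_{ki}-U_{kk}).$$

Then $I+v_{ijk}$ is a 3-cycle, a transposition, or the identity, according as $\{i,j,k\}$ has three, two, or one elements.

**Theorem 2.3.** *Let $X$ be the set of all $n\times n$ permutation matrices, and let $f$ be a polynomial of degree at most $d$. The costs*

$$\hat c_{ij}=\frac1n\sum_{k=1}^n\big(f(I+v_{ijk})-f(I)\big)$$

*satisfy $\operatorname{osc}_X(f-\hat c)\le(1+7\gamma_d)\Delta(f)$. For the QAP, the factor is $36$.*

*Proof.* Let $c^*$ attain (1), let $g=f-c^*$, and put $\epsilon_{ij}=\frac1n\sum_kD_Ig(v_{ijk})$. The average of $c^*\cdot v_{ijk}$ over $k$ has the form $c^*_{ij}+a_i+b_j$. The linear function with coefficients $a_i+b_j$ is constant on $X$. Hence $\operatorname{osc}_X(\hat c-c^*)=\operatorname{osc}_X(\epsilon)$.

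For a permutation $\pi$, with indices read modulo $n$,

$$\sum_i\epsilon_{i,\pi(i)}=\frac1n\sum_{s=1}^n\ \sum_iD_Ig(v_{i,\pi(i),i+s}).$$

Fix $s$. Among the $n$ triples $(i,\pi(i),i+s)$, every index occurs exactly once in each position. Each triple therefore shares an index with at most six others. Greedy coloring divides the triples into seven groups, some possibly empty, with pairwise disjoint index sets inside each group. Every group gives a list that is free at $I$.

For two permutations, pair their groups for each $s$ and apply Lemma 2.1 to each pair. This yields $\operatorname{osc}_X(\epsilon)\le7\gamma_d\Delta(f)$, and the theorem follows. □

## 3 Near-Best Linearizations of QMSTP Instances

We now construct controlling lists for spanning trees. Section 3.1 describes the boxes that we use. Section 3.2 treats 3-connected graphs, and Section 3.3 extends the construction to all connected graphs. Section 3.4 shows the limits of what can be computed.

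### 3.1 QMSTP Background

The input graph $G=(V,E)$ is simple and connected, with $m$ edges. Auxiliary graphs may have parallel edges. We write $X(G)$ for the set of incidence vectors of spanning trees and abbreviate $\operatorname{osc}_{X(G)}$ to $\operatorname{osc}_G$. The *value* of an edge in a tree is $1$ if the edge is used and $0$ otherwise.

A *simple box* is given by disjoint nonempty edge sets, called *classes*, together with fixed values for all remaining edges. Each class carries one of two rules: use exactly one of its edges, or omit exactly one of its edges. We require that every edge set obeying these rules be a spanning tree. A simple box is a box in the sense of Definition 2.2. Take any of its trees as the base point, and let $V_j$ consist of zero and the changes of choice within class $j$. Program (3) then needs at most $m+1$ objective values from this box.

A set $A$ *splits* a set $C$ if both $C\cap A$ and $C\setminus A$ are nonempty. For a cost vector $h$, let $A_t=\{e:h_e>t\}$. Every simple box $F$ satisfies

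$$\operatorname{osc}_F(h)=\sum_{\text{classes }C}\Big(\max_{e\in C}h_e-\min_{e\in C}h_e\Big)=\int\#\{\text{classes split by }A_t\}\,dt. \tag{4}$$

Let $\delta(v)$ be the set of edges at $v$, and let $\partial A$ be the set of vertices $v$ for which $A$ splits $\delta(v)$.

**Lemma 3.1.** *For every connected multigraph $N$ with at least one edge, and every cost vector $h$,*

$$\operatorname{osc}_N(h)\le\int_{\min h}^{\max h}\big(|\partial A_t|-1\big)\,dt.$$

*Proof.* The vector $h$ is a constant vector plus the integral of the incidence vectors $\mathbf 1_{A_t}$ over this interval. Oscillation is a seminorm that vanishes on constant vectors. It therefore suffices to show $\operatorname{osc}_N(\mathbf 1_A)\le|\partial A|-1$ for each nonempty proper edge set $A$.

Suppose $N$ has $n$ vertices, of which $n_1$ are touched by $A$ and $n_2$ by its complement. A spanning tree has at most $n_1-1$ edges in $A$. It has at most $n_2-1$ edges outside $A$, and so at least $n-n_2$ in $A$. The difference is $n_1+n_2-n-1=|\partial A|-1$. □

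Call an ordering of the vertices *connected* if every vertex except the first has an earlier neighbor. The *in-set* of a vertex consists of its edges to earlier vertices. Choosing one edge from each nonempty in-set always gives a spanning tree, so a connected ordering defines a simple box. Vertex orderings have been used in this way to reduce graphic matroids to partition matroids [5, 17]. Here we need a bounded number of orderings that together detect every vertex of $\partial A$, for every $A$.

### 3.2 Six Boxes for 3-Connected Graphs

We use the following theorem of Mondshein [18] and of Cheriyan and Maheshwari [7]. Our formulation follows Schmidt [21, Definition 9 and Theorem 10], who also gives a linear-time algorithm.

> Let $ru$ be an edge of a simple 3-connected graph. There are a cycle $P_0$ through $r$ and paths $P_1,\dots,P_k$, none of which uses the edge $ru$, with the following properties. For $i\ge1$, the path $P_i$ has at least one inner vertex and meets $P_0\cup\dots\cup P_{i-1}$ in exactly its two distinct ends. Together these subgraphs cover all vertices. The only inner vertex of $P_k$ is $u$. For $i<k$, every inner vertex of $P_i$ has a neighbor that is an inner vertex of some $P_j$ with $j>i$. All vertices of $P_0$ count as inner vertices.

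**Lemma 3.2.** *Let $N$ be a multigraph whose underlying simple graph is 3-connected, and let $p=ru$ be an edge with no parallel edge. In polynomial time one can find six connected orderings of $N-p$ such that:*

*(i) if $v\in\partial A\setminus\{r,u\}$ for an edge set $A$, then $A$ splits the in-set of $v$ in at least one of the orderings;*

*(ii) each of $r$ and $u$ comes last in one of the orderings.*

*Proof.* Apply the quoted theorem to the underlying simple graph. Let $I_0$ list the vertices of $P_0-r$ along that path, so that $|I_0|\ge2$. For $i\ge1$, let $I_i$ list the inner vertices of $P_i$ along $P_i$. Define three orderings.

1. List $r,I_0,I_1,\dots,I_k$.
2. Do the same, but reverse each individual list $I_i$.
3. Start with $r,I_0$. For $i=1,\dots,k$, insert the vertices of $I_i$ immediately after the earlier end of $P_i$, in their order along $P_i$ from that end.

We take these three orderings and their reverses.

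In orderings 1 and 2, each vertex of $I_i$ has an earlier neighbor on $P_i$. Each vertex of $I_i$ with $i<k$ has a neighbor in a later list, and $r$ has a neighbor in $I_0$. None of these adjacencies uses $p$. Thus both orderings and their reverses are connected orderings of $N-p$. Since $r$ is first and $u$ is last in ordering 1, statement (ii) holds.

In ordering 3, the initial list is a path. Each inserted vertex lies between its two neighbors on $P_i$, and insertions never change the first or last vertex. So this ordering and its reverse are also connected in $N-p$.

For (i), fix $v\in I_i$ with $i<k$. Each of the three orderings partitions $\delta(v)$ into the edges to earlier vertices and the edges to later vertices. If $A$ splits $\delta(v)$ but splits neither part, this unordered partition must be $\{\delta(v)\cap A,\ \delta(v)\setminus A\}$. It is therefore enough to show that the three partitions are not all equal.

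Suppose $|I_i|=1$, so that $i\ge1$. The two neighbors of $v$ on $P_i$ are both earlier than $v$ in ordering 1, but they lie on opposite sides of $v$ in ordering 3.

Suppose $|I_i|\ge2$. Let $a\in I_i$ be a neighbor of $v$ on $P_i$, and let $w$ be a neighbor of $v$ in a later list. The vertex $w$ follows $v$ in both orderings 1 and 2, while $a$ follows $v$ in exactly one of them. In both cases, two of the partitions differ. □

**Corollary 3.3.** *If $G$ is 3-connected, then $X(G)$ is controlled by six simple boxes that can be found in polynomial time.*

*Proof.* Choose any edge $p$. The orderings of Lemma 3.2 are also connected orderings of $G$, and we take their boxes in $G$. The in-set of a last vertex $v$ is all of $\delta(v)$. By (i) and (ii), every edge set $A$ splits at least $|\partial A|$ classes in total. Now apply (4) and Lemma 3.1. □

### 3.3 Arbitrary Connected Graphs

When $G$ has 2-vertex cuts, $|\partial A|$ can be far larger than $\operatorname{osc}_G(\mathbf 1_A)$. On a cycle, for instance, the latter is at most one. We therefore work with the triconnected components.

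We recall Tutte's decomposition, which can be computed in polynomial time [13]. A biconnected graph with at least three edges is represented by a tree of *pieces*. Each piece is a cycle with at least three edges, a bond of at least three parallel edges, or a simple 3-connected graph. No two cycles are adjacent, and no two bonds are adjacent. Each edge of $G$, called a *real* edge, lies in exactly one piece. Two adjacent pieces share one additional *virtual* edge. Gluing the pieces along the virtual edges, and then deleting those edges, recovers $G$.

Fix a real edge $p_0$ and root the tree at the piece containing it. The *parent edge* $p_N$ of a piece $N$ is $p_0$ if $N$ is the root. Otherwise it is the virtual edge that $N$ shares with its parent. Glue each bond whose parent is 3-connected into that parent, and call the 3-connected pieces, so enlarged, *rigid*. A rigid piece $N$ has no edge parallel to $p_N$. A child of a cycle is now a bond or is rigid, and a child of any other piece is a cycle or is rigid.

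The spanning trees of $G$ have the following description.

> (T) Choose a spanning tree in every piece so that each virtual edge is used in exactly one of its two pieces. Then the chosen real edges form a spanning tree of $G$, and every spanning tree of $G$ arises in this way.

For a single gluing, (T) says that a spanning tree joins the two ends of the virtual edge through exactly one side. The general case follows by induction.

Set $\tau_N=1$ if $N$ is a cycle and $\tau_N=0$ otherwise. If $N$ has parent $M$, set $\sigma_N=1-\tau_M$. For the root, set $\sigma_N=0$ if it is a bond and $\sigma_N=1$ otherwise. Then $\sigma_N=1$ for every cycle and $\sigma_N=0$ for every bond.

The next lemma collects what we need from a single piece. It is proved in the Appendix.

**Lemma 3.4.** *For each piece $N$, with $p=p_N$, one can find in polynomial time two distinct edges $\alpha_N,\beta_N\ne p$ and the following objects in $N$.*

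*(a) Six simple boxes $F_{N,1},\dots,F_{N,6}$, each fixing $p$ to $\sigma_N$, such that every cost vector $h$ on $N$ satisfies*

$$\operatorname{osc}_N(h)\le2\sum_{i=1}^6\operatorname{osc}_{F_{N,i}}(h)+|h_p-h_{\beta_N}|.$$

*(b) A simple box that fixes $p$ to $\sigma_N$ and whose only class is $\{\alpha_N,\beta_N\}$.*

*(c) For each $e\in\{\alpha_N,\beta_N\}$, a simple box whose only class is $\{p,e\}$.*

*(d) Spanning trees $T_j^s$, for $j\in\{1,2,3\}$ and $s\in\{0,1\}$, in which $p$ has value $s$. For every edge $e\ne p$, there is an index $j$ such that $e$ has value $\tau_N$ in both $T_j^0$ and $T_j^1$.*

We must combine these local boxes into a number of boxes of $G$ that does not grow with the depth of the tree. To do so, we represent each virtual edge by a real edge below it and relay its value down to that edge. Labeling the nodes of a tree by descendant leaves is familiar from lifted alignments [25]. We use two representatives for each edge, chosen so that only a bounded number of relays pass through any piece.

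**Theorem 3.5.** *For every connected graph $G$, one can find in polynomial time simple boxes $F_0,F_1,\dots,F_{41}$ such that*

$$\operatorname{osc}_G(h)\le\operatorname{osc}_{F_0}(h)+2\sum_{\ell=1}^{41}\operatorname{osc}_{F_\ell}(h)\qquad\text{for all }h\in\mathbb R^E. \tag{5}$$

*In particular, a list of 83 simple boxes controls $X(G)$.*

*Proof.* The set $X(G)$ is the product of the corresponding sets for the blocks of $G$, and oscillations of linear functions add over products. We can construct the boxes block by block and take products, with all bridges fixed to $1$. So assume that $G$ is biconnected and is decomposed as above.

*Step 1: representatives.* For a real edge $e$, put $\lambda(e)=\rho(e)=e$. For a piece $N$ other than the root, define from the leaves upward

$$\lambda(p_N)=\lambda(\alpha_N),\qquad \rho(p_N)=\lambda(\beta_N). \tag{6}$$

Both $\lambda(e)$ and $\rho(e)$ are always real edges. Call $N$ *marked* if it has a parent $M$ and $p_N=\beta_M$.

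*Step 2: assigning boxes to pieces.* We use 41 indices $\ell$, called *lanes*. Working down from the root, we assign to each piece $N$ one simple box in each lane. Every edge other than $p_N$ that lies in a class receives a *tag*, either $\lambda$ or $\rho$.

If the parent fixes $p_N$ to $s$ in some lane, then the *required value* of $p_N$ in that lane is $1-s$. At the root, the required value is $\sigma_N$ in all lanes, and there are no incoming tags. We maintain two conditions on the boxes of the parent of $N$.

- (I1) The edge $p_N$ has tag $\rho$ in at most six lanes. It has tag $\lambda$ in at most eight lanes, and in at most seven if $N$ is marked.
- (I2) The required value of $p_N$ is $\sigma_N$ in at least seven lanes.

Assign the boxes of $N$ as follows.

- *Relay lanes.* Suppose $p_N$ lies in a class of the parent. Put $e=\alpha_N$ if its tag is $\lambda$, and $e=\beta_N$ if its tag is $\rho$. Use the box of Lemma 3.4(c) with class $\{p_N,e\}$, and give $e$ the tag $\lambda$.
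- *Measuring lanes.* In six lanes with required value $\sigma_N$, use $F_{N,1},\dots,F_{N,6}$, and give all edges in their classes the tag $\rho$. If $N$ is marked, use the box of Lemma 3.4(b) in a seventh such lane, and give both $\alpha_N$ and $\beta_N$ the tag $\lambda$.
- *Idle lanes.* In each remaining lane, use a single tree $T_j^s$, where $s$ is the required value. Let $j$ run cyclically through $1,2,3$ over these lanes.

We check the two conditions for the children of $N$. The tag $\rho$ is given only in six measuring lanes. The tag $\lambda$ is given only to $\alpha_N$ and $\beta_N$. The edge $\beta_N$ receives it in at most $6+1=7$ lanes. The edge $\alpha_N$ receives it in at most $7+1$ lanes if $N$ is marked, and in at most $8$ otherwise. This proves (I1).

The relay and measuring lanes number at most $13+7$ if $N$ is marked, and at most $14+6$ otherwise. At least 21 lanes are therefore idle, and each index $j$ is used at least seven times. By Lemma 3.4(d), every edge other than $p_N$ is fixed to $\tau_N$ in at least seven lanes. Each child $N'$ has $\sigma_{N'}=1-\tau_N$, so (I2) follows.

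*Step 3: assembling a lane.* Fix a lane $\ell$. Define the *target* of a tagged edge $e$ to be $\lambda(e)$ or $\rho(e)$, according to its tag.

Make arbitrary choices in the classes of all pieces for which $\ell$ is a measuring lane. Then process the relay boxes from the root downward. A relay box with class $\{p_N,e\}$ has exactly one tree in which the value of $p_N$ is opposite to its value in the parent. Choose that tree. The edge $e$ then has the value that $p_N$ has in the parent, and by (6) it also has the same target.

Every virtual edge is now used in exactly one of its two pieces, so (T) gives a spanning tree of $G$. The value of each edge in a measuring class has been copied along a chain of relays to its target. The chain is trivial if the edge is real. Distinct chains are disjoint, because an edge in a relay class has a unique predecessor and an edge in a measuring class has none. Real edges that end no chain have fixed values.

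The resulting trees thus form a simple box $F_\ell$ of $G$. Its classes are the measuring classes of the lane, with each edge replaced by its target.

Given $h\in\mathbb R^E$, extend it to the virtual edges by $\tilde h_e=h_{\rho(e)}$. Summing (4) over the lanes gives

$$\sum_{\ell=1}^{41}\operatorname{osc}_{F_\ell}(h)=\sum_N\sum_{i=1}^6\operatorname{osc}_{F_{N,i}}(\tilde h)+\sum_{N\text{ marked}}\big|h_{\lambda(\alpha_N)}-h_{\lambda(\beta_N)}\big|. \tag{7}$$

*Step 4: the inequality.* By (T), the $h$-cost of a spanning tree of $G$ is the sum of the $\tilde h$-costs of the trees in the pieces, minus the sum of $\tilde h$ over all virtual edges. The last sum is a constant. Hence Lemma 3.4(a) gives

$$\operatorname{osc}_G(h)\le\sum_N\operatorname{osc}_N(\tilde h)\le2\sum_N\sum_{i=1}^6\operatorname{osc}_{F_{N,i}}(\tilde h)+\sum_N\big|\tilde h_{p_N}-\tilde h_{\beta_N}\big|. \tag{8}$$

If $N$ is not the root, its term in the last sum is $|h_{\lambda(\beta_N)}-h_{\rho(\beta_N)}|$. This is zero when $\beta_N$ is real. Otherwise $\beta_N=p_{N'}$ for a marked child $N'$, and by (6) the term equals $|h_{\lambda(\alpha_{N'})}-h_{\lambda(\beta_{N'})}|$. Different pieces $N$ give different children $N'$, so these terms are covered by the last sum in (7).

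The term of the root is $|h_{p_0}-h_e|$, where $e=\rho(\beta_N)$ is a real edge other than $p_0$. Since $G$ is biconnected, some cycle contains both $p_0$ and $e$. Extend that cycle minus $e$ to a spanning tree, and exchange $p_0$ for $e$. The two trees form a simple box $F_0$ with oscillation $|h_{p_0}-h_e|$. Now (7) and (8) give (5). □

Combining Theorem 2.2 with Corollary 3.3 and Theorem 3.5 answers Question 1.1 for the QMSTP.

**Theorem 3.6.** *Let $G$ be a connected graph with $m$ edges, and let $f$ be a polynomial of degree at most $d$. A deterministic polynomial-time algorithm evaluates $f$ at no more than $42(m+1)$ spanning trees, chosen independently of $f$, and returns $\hat c\in\mathbb R^E$ with*

$$\operatorname{osc}_G(f-\hat c)\le(1+166\gamma_d)\,\Delta(f).$$

*Every minimum spanning tree for $\hat c$ minimizes $f$ to within this amount. If $G$ is 3-connected, the factor can be replaced by $1+12\gamma_d$. For the QMSTP, the two factors are $831$ and $61$.*

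### 3.4 Limits on Near-Best Linearization

We use the hardness of Label Cover [2, 20] in the following form. An instance consists of a bipartite graph $(U\cup W,\mathcal C)$ and a relation $R_{uw}\subseteq\{1,\dots,k\}^2$ for each edge $uw\in\mathcal C$. A labeling of the vertices by $1,\dots,k$ satisfies $uw$ if its pair of labels lies in $R_{uw}$. For every $\eta>0$ there is a $k$ for which it is NP-hard to distinguish two cases:

- YES: some labeling satisfies all edges.
- NO: every labeling satisfies at most an $\eta$ fraction of the edges.

**Theorem 3.7.** *Fix $\varepsilon\in(0,1)$. Each of the following tasks is NP-hard for the QMSTP on biconnected series-parallel graphs:*

*(i) approximating $\Delta(f)$ within any given constant factor;*

*(ii) finding $\hat c$ with $\operatorname{osc}_G(f-\hat c)\le(2-\varepsilon)\Delta(f)$;*

*(iii) finding a spanning tree of cost at most $\min_{X(G)}f+(1-\varepsilon)\Delta(f)$.*

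*Proof.* Join two vertices by an edge. For each $u\in U\cup W$, join them also by a new path with edges $e_{u,a}$, $a=-k,\dots,k$. The resulting graph $G$ is biconnected and series-parallel. A spanning tree omits at most one edge of each path, and omitting any one edge from every path leaves a spanning tree.

Put $\xi_{u,a}=1-x_{e_{u,a}}$ and define

$$f=\frac1{|\mathcal C|}\sum_{uw\in\mathcal C}\varphi_{uw},\qquad \varphi_{uw}=\sum_{(a,b)\in R_{uw}}\big(\xi_{u,-a}\,\xi_{w,-b}-\xi_{u,a}\,\xi_{w,b}\big).$$

This is a QMSTP objective plus a known constant, and the constant does not affect the three tasks.

The affine function $s_u=\sum_a\operatorname{sign}(a)\xi_{u,a}$ takes values in $\{-1,0,1\}$ on spanning trees. If $s_u=s_w=1$, then $\varphi_{uw}\in\{-1,0\}$. If $s_u=s_w=-1$, then $\varphi_{uw}\in\{0,1\}$. Otherwise $\varphi_{uw}=0$. In all cases $|\varphi_{uw}+(s_u+s_w)/4|\le1/2$. Averaging over $\mathcal C$ shows that $\Delta(f)\le1$.

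In the NO case, $f$ is a difference of two fractions of edges satisfied by partial labelings. Hence $|f|\le\eta$ and $\Delta(f)\le\operatorname{osc}_G(f)\le2\eta$.

In the YES case, a satisfying labeling and its negative give $\min f=-1$ and $\max f=1$. Consider four further trees $x^{ij}$, with $i,j\in\{0,1\}$. On the paths of $U$, the tree $x^{ij}$ omits the edges given by the satisfying labeling if $i=1$, and the edges $e_{u,0}$ if $i=0$. The index $j$ plays the same role for $W$. Then $x^{11}+x^{00}=x^{10}+x^{01}$. Also $f(x^{11})=-1$, and $f$ vanishes at the other three trees. For every linear $h$, the function $g=f-h$ therefore satisfies

$$g(x^{10})+g(x^{01})-g(x^{11})-g(x^{00})=1.$$

It follows that $\Delta(f)\ge1/2$. Since $\eta$ is arbitrary, (i) follows.

For the other two tasks, take $\eta<\varepsilon/6$. A vector as in (ii) has $\operatorname{osc}_G(\hat c)\ge2-(2-\varepsilon)=\varepsilon$ in the YES case, and $\operatorname{osc}_G(\hat c)\le2\eta+4\eta<\varepsilon$ in the NO case. Two minimum spanning tree computations determine $\operatorname{osc}_G(\hat c)$ and so distinguish the cases. A tree as in (iii) has cost at most $-\varepsilon$ in the YES case, and at least $-\eta$ in the NO case. □

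## 4 Conclusions and Future Research

For the QMSTP on every connected graph, and for the QAP, a linearization whose error is within an absolute constant factor of the best possible can be computed in polynomial time. The tractability of linearizable instances therefore degrades only in proportion to $\Delta(f)$, with no dependence on the problem size. For the QMSTP this holds even though $\Delta(f)$ cannot be approximated within any constant factor unless P = NP.

Several questions remain. We have not optimized our constants, and the best polynomial-time factor for the QMSTP is only known to lie between $2$ and $831$, assuming P ≠ NP. Our hardness proof does not cover complete graphs or the QAP. We also do not know whether Question 1.1 has a positive answer for the bases of arbitrary matroids or for the quadratic shortest path problem. Finally, our guarantees are additive. If $f$ is within a factor $1\pm\varepsilon$ of an unknown nonnegative linear function on every spanning tree, can one find a $(1+O(\varepsilon))$-approximate tree in polynomial time?

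## 5 Appendix

*Proof of Lemma 3.4.* Write $\alpha,\beta,\sigma$ for $\alpha_N,\beta_N,\sigma_N$.

Part (c) holds for any edge $e\ne p$ in any piece. Some cycle of $N$ contains both $p$ and $e$. Extend this cycle minus $e$ to a spanning tree, and exchange $p$ for $e$.

For part (a), changing $h_p$ to $h_\beta$ changes $\operatorname{osc}_N(h)$ by at most $|h_p-h_\beta|$. It does not affect the oscillation on a box that fixes $p$. So in proving (a) we may assume $h_p=h_\beta$.

*Case 1: $N$ is a cycle.* Here $\sigma=\tau_N=1$. Choose any two edges $\alpha,\beta\ne p$. Let all six boxes use $p$ and omit exactly one edge of $E(N)-p$. The trees of $N$ omit exactly one edge, so when $h_p=h_\beta$ each box has oscillation $\operatorname{osc}_N(h)$. This proves (a). For (b), allow only $\alpha$ or $\beta$ to be omitted. For (d), let each $T_j^0$ omit $p$, let $T_1^1=T_2^1$ omit $\alpha$, and let $T_3^1$ omit $\beta$.

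*Case 2: $N$ is a bond.* Here $\sigma=\tau_N=0$. Choose any two edges $\alpha,\beta\ne p$. Let all six boxes omit $p$ and use exactly one edge of $E(N)-p$. Parts (a) and (b) follow as in Case 1. For (d), take $T_j^1=\{p\}$, $T_1^0=T_2^0=\{\alpha\}$, and $T_3^0=\{\beta\}$.

*Case 3: $N$ is rigid.* Here $\tau_N=0$. Write $p=ru$, and take the six orderings of Lemma 3.2. If $\sigma=0$, use their boxes in $N-p$. If $\sigma=1$, modify each box so that the later of $r$ and $u$ always chooses $p$, with its other edges to earlier vertices fixed to $0$. In either case, the in-set of each vertex outside $\{r,u\}$ is unchanged.

A vertex outside $\{r,u\}$ has degree at least three. Its in-set therefore has at least two edges in ordering 1 or in the reverse of ordering 1. Take $\alpha$ and $\beta$ from that class. Restricting the class to $\{\alpha,\beta\}$ and fixing the choices in all other classes proves (b).

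For (a), let $\min h\le t<\max h$, and put $b_t=|\partial A_t\setminus\{r,u\}|$. Since $h_p=h_\beta$, the set $A_t$ splits $E(N)-p$. The graph $N-\{r,u\}$ is connected, and every edge other than $p$ has an end in it. If $b_t$ were zero, these edges would all lie in $A_t$ or all lie outside it. Hence $b_t\ge1$, and

$$|\partial A_t|-1\le b_t+1\le2b_t.$$

By Lemma 3.2(i), the set $A_t$ splits at least $b_t$ classes in the six boxes together. Lemma 3.1 and (4) now give (a).

For (d), we use Jaeger's doubling argument [15]. The theorem of Tutte and Nash-Williams states that a multigraph has three edge-disjoint spanning trees if every partition of its vertices into $k\ge2$ parts is crossed by at least $3(k-1)$ edges. Such trees can be found in polynomial time [22, Chapter 51].

The piece $N$ is 3-edge-connected, so every such partition is crossed by at least $3k/2-1$ edges of $N-p$. After each edge of $N-p$ is doubled, the partition is crossed by at least $3k-2$ edges. We obtain spanning trees $T_1^0,T_2^0,T_3^0$ of $N-p$ such that no edge lies in all three. Form $T_j^1$ by adding $p$ to $T_j^0$ and deleting another edge of the resulting cycle. An edge other than $p$ that is absent from $T_j^0$ is also absent from $T_j^1$. This proves (d). □
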